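# The Exact Minimax Risk of Distance-Based Regression along a Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distance-based estimator of a bivariate regression function uses only the outcomes and the distances from the covariates to the evaluation point. Cattaneo, Titiunik and Yu proved that its worst-case uniform risk along a rectifiable boundary is at least of order $n^{-1/4}$, and conjectured that the right order is $(\log n/n)^{1/4}$. Under bounds on boundary length and local mass, we determine the minimax risk together with its constant, for every smoothness $q\ge1$. A robust local constant estimator with the triangular kernel attains it when the outcome has only two moments. For $q>1$, the matching lower bound holds even if the design is known and the regression function is one of two known affine functions. We also show that the rate does not improve on a fixed smooth boundary when the design density is only assumed continuous.

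## 1 Introduction

In a regression discontinuity design, treatment is determined by whether a score passes a cutoff. In a boundary discontinuity design, the score $X_i$ is bivariate and the cutoff is a curve $\mathcal B$. The treatment effect at $x\in\mathcal B$ is a difference of two regression functions, each observed on one side of the curve. The basic statistical problem is therefore to estimate a regression function $\mu$ along the boundary of the region where it is observed.

Location-based methods use the full score. Distance-based methods, which are common in applications, replace it by the scalar $\|X_i-x\|$. Cattaneo, Titiunik and Yu [3], henceforth CTY, developed the theory of the second approach. Their Theorem 6 states that every distance-based estimator has worst-case uniform risk at least of order $n^{-1/4}$, however smooth $\mu$ is. Under further moment and design conditions they obtain the upper bound $(\log n/n)^{1/4}$ in probability, and they conjecture that the logarithm is necessary. The goal of this paper is to find the minimax risk up to a factor $1+o(1)$.

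### 1.1 Contributions

Suppose that $\|\nabla\mu\|\le A$, the conditional variance is at most $\sigma^2$, the design density is at most $b$, and small discs of radius $r$ centered on the boundary have probability at least $mr^2$. Theorem 1 shows that the distance-based minimax risk under Hölder smoothness $q$ is asymptotic to
$$
\delta_n=\Big(\frac{3\sigma^2A^2\kappa^2}{m}\,\frac{\log n}{n}\Big)^{1/4},
\qquad
\kappa=\begin{cases}1,&q=1,\\[2pt] \dfrac{\sin(m/b)}{m/b},&q>1.\end{cases}
\tag{1}
$$
This confirms the conjectured order on a subclass of the CTY model and identifies the constant. Theorem 2 gives an estimator that attains (1) with no moment condition beyond bounded variance.

Theorem 3 shows that two laws with the same design already force the risk $\delta_n$. For $q>1$ their regression functions are affine. Logarithmic factors in uniform risk are usually obtained from many regression functions with separate bumps. Here the logarithm and the exact constant arise from a single binary unknown.

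Theorem 4 shows that the order $(\log n/n)^{1/4}$ is minimax on every fixed support with a rectifiable boundary and a cone condition, including a disc. Corollary 1 transfers this lower bound to treatment effects estimated from signed distances.

The closest earlier work is CTY. Their proof matches two radial regression functions at one boundary point by solving an equation in $\sin\Theta/\Theta$ for the angular width $\Theta$ of the support. We use that idea locally. The new steps are to match at $n^{1/4-o(1)}$ points simultaneously and to identify the least favorable local design. We recall that a lower bound of the conjectured order, without the constant, has been announced among the machine-generated results of the CausalSmith project [11]. We have not been able to check that statement and do not use it, but we claim no priority for the order alone.

Exact uniform-norm constants for unrestricted estimators go back to Korostelev [9] and Donoho [5]; see Bertin [1] and Gaïffas [8] for random designs. Our estimator uses the influence function of Catoni [2], and we bound a supremum by an expected total variation in the manner of Davies [4]. Lemma 2 is a version of the likelihood ratio averaging used by Lepski and Tsybakov [10] and Dümbgen and Spokoiny [6]. The dependence of kernel bias on the design density, which underlies Theorem 4, is familiar from Fan [7].

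### 1.2 Notation

We write $B(x,r)$ for the open disc, $S(x,r)$ for its boundary circle, and $|E|$ for the area of a set $E$. The function $\operatorname{sinc}\phi=\sin\phi/\phi$ decreases from $1$ to $0$ on $[0,\pi]$. The relation $a_n\lesssim b_n$ means $a_n\le Cb_n$ for large $n$, and $\asymp$ means that both directions hold. All asymptotic statements are uniform over the laws, boundary points and estimators under consideration.

### 1.3 Organization

Section 2 defines the model, and Section 3 states the main results. Section 4 treats fixed boundaries and treatment effects. Section 5 concludes. Appendix A states two preliminary lemmas, and Appendix B contains all proofs.

## 2 Setup and Assumptions

The first assumption defines the class $\mathcal P_{\mathtt{NP}}(L,q)$ of [3, Theorem 6].

**Assumption 1 (Data Generating Process).** *Let $q\ge1$ and $L\ge1$.*

*(i) The pairs $(Y_i,X_i)\in\mathbb R\times\mathbb R^2$, $1\le i\le n$, are i.i.d.*

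*(ii) $X_i$ has compact support $\mathcal X\subseteq[-L,L]^2$, on which its density $f$ is continuous with values in $[1/L,L]$. The boundary $\mathcal B$ of $\mathcal X$ is a rectifiable curve, that is, a Lipschitz image of $[0,1]$.*

*(iii) On $\mathcal X$, the function $\mu(x)=\mathbb E[Y_i\mid X_i=x]$ satisfies*
$$
\max_{|\nu|\le\lfloor q\rfloor}\sup_x|\partial^\nu\mu(x)|+\max_{|\nu|=\lfloor q\rfloor}\sup_{x\ne y}\frac{|\partial^\nu\mu(x)-\partial^\nu\mu(y)|}{\|x-y\|^{q-\lfloor q\rfloor}}\le L.
\tag{2}
$$

*(iv) On $\mathcal X$, the function $\operatorname{Var}[Y_i\mid X_i=x]$ is continuous with values in $[1/L,L]$.*

The second assumption makes the geometric conditions quantitative and names the constants that determine the risk.

**Assumption 2 (Boundary, Local Mass, and Scale).** *Let $A,\sigma,b,m>0$, with $\alpha:=m/b<\pi/2$.*

*(i) $\mathcal B=\gamma([0,1])$ for an $L$-Lipschitz map $\gamma$.*

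*(ii) $f\le b$, and $\mathbb P[\|X_i-x\|\le r]\ge mr^2$ for all $x\in\mathcal B$ and $0<r\le1/L$.*

*(iii) $\mu$ extends to the convex hull of $\mathcal X$, where it satisfies (2) and $\|\nabla\mu\|\le A$.*

*(iv) $\operatorname{Var}[Y_i\mid X_i]\le\sigma^2$.*

Let $\mathcal P\subseteq\mathcal P_{\mathtt{NP}}(L,q)$ be the class satisfying both assumptions. The restriction $\alpha<\pi/2$ loses nothing. Indeed, $\mathcal X$ occupies less than half of every disc centered at a point of $\mathcal X$ farthest from the origin, so part (ii) forces $m<\pi b/2$.

Put $U_n(x)=((Y_i,\|X_i-x\|):1\le i\le n)$. As in CTY, $\mathcal T$ is the class of Borel estimators of the form $T_n(U_n(x))$. Let $\mathcal T^+\supseteq\mathcal T$ be the class of estimators $T_n(x,U_n(x))$, which may also use the evaluation point. The uniform risk is
$$
\mathcal R(T_n,P)=\mathbb E_P\Big[\sup_{x\in\mathcal B}|T_n(x,U_n(x))-\mu(x)|\Big],
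$$
where measures are completed so that the supremum is measurable.

CTY impose a local mass condition for their upper bound. Some such condition is needed, because Assumption 1 alone permits parts of the boundary with no nearby observations.

**Proposition 1 (Inconsistency without Local Mass).** *For $L\ge2$,*
$$
\liminf_{n\to\infty}\ \inf_{T_n\in\mathcal T^+}\ \sup_{P\in\mathcal P_{\mathtt{NP}}(L,q)}\mathcal R(T_n,P)>0.
$$

The conjecture therefore has content on subclasses such as $\mathcal P$, where uniform consistency is possible. Any lower bound over $\mathcal P$ also holds over $\mathcal P_{\mathtt{NP}}(L,q)$.

## 3 Distance-Based Minimax Risk

The following theorem is the main result.

**Theorem 1 (Exact Minimax Risk).** *There is $L_0=L_0(A,\sigma,b,m)$ such that, for every $q\ge1$ and $L\ge L_0$,*
$$
\lim_{n\to\infty}\Big(\frac n{\log n}\Big)^{1/4}\inf_{T_n\in\mathcal T}\ \sup_{P\in\mathcal P}\mathcal R(T_n,P)=\Big(\frac{3\sigma^2A^2\kappa^2}{m}\Big)^{1/4},
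$$
*with $\kappa$ as in (1). The same holds with $\mathcal T^+$ in place of $\mathcal T$.*

The limit does not depend on $L$, and it is the same for all $q>1$. Since $\kappa>2/\pi$, all smoothness beyond one derivative lowers the asymptotic risk by less than 21 percent. Theorem 1 follows from Theorems 2 and 3 below.

### 3.1 Upper Bound

Let $K(u)=(1-u)_+$ for $u\ge0$. Let $\psi$ be the odd function with $\psi(u)=-\log(1-u+u^2/2)$ on $[0,1]$ and $\psi(u)=\log2$ for $u\ge1$. Set $h=\delta_n/(A\kappa)$ and $\lambda=\delta_n/\sigma^2$, and define
$$
\Psi_x(t)=\sum_{i=1}^n\psi\Big(\lambda K\big(\|X_i-x\|/h\big)(Y_i-t)\Big),
\qquad
\widehat\mu(x)=\sup\{t\in[-L,L]:\Psi_x(t)\ge0\},
$$
with $\sup\emptyset=-L$. This estimator belongs to $\mathcal T$. If $\psi$ were the identity, it would be the truncated local constant estimator with the triangular kernel.

**Theorem 2 (Attainment).** *For every $q\ge1$, $L\ge1$ and fixed $v\in(0,1]$,*
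$$
\sup_{P\in\mathcal P}\mathbb P\Big[\sup_{x\in\mathcal B}|\widehat\mu(x)-\mu(x)|>(1+v)\delta_n\Big]\le n^{-v+o(1)}.
$$
*Consequently, $\sup_{P\in\mathcal P}\mathcal R(\widehat\mu,P)\le(1+o(1))\delta_n$.*

For $q>1$, the factor $\kappa$ has a geometric meaning. The worst design near $x$ has density $b$ on a sector of half-angle $\alpha$ pointing along $\nabla\mu(x)$. The induced regression on distance then has slope at most $A\operatorname{sinc}\alpha$, to first order.

### 3.2 Lower Bound

**Theorem 3 (Two Laws Suffice).** *Let $q\ge1$ and $L\ge L_0$. For all large $n$ there are $P_n^+,P_n^-\in\mathcal P$, with a common design density $f_n$ and regression functions $\mu_n$ and $-\mu_n$, such that*
$$
\liminf_{n\to\infty}\ \delta_n^{-1}\inf_{T_n\in\mathcal T^+}\max\{\mathcal R(T_n,P_n^+),\mathcal R(T_n,P_n^-)\}\ge1.
$$
*On its support, $\sup f_n/\inf f_n\to1$. If $q>1$, then $\mu_n$ is affine.*

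The estimator in this theorem may be tailored to the two laws. Thus, knowing the boundary and the design density does not reduce the minimax risk to first order.

The proof constructs $n^{1/4-o(1)}$ boundary points. Seen from each of them, the two laws have almost the same distance data outside a small disc. The estimator must therefore decide between the laws separately at every point, using essentially only local observations.

## 4 Extensions

### 4.1 Fixed Boundaries

The support in Theorem 3 changes with $n$ and has many corners. These features are not needed for the rate.

**Theorem 4 (Minimax Rate on a Fixed Support).** *Let $\mathcal X$ be a fixed compact set whose boundary is a rectifiable curve. Suppose that, for some $r_0>0$ and $\alpha_0\in(0,\pi/2)$, every boundary point is the vertex of a sector in $\mathcal X$ with radius $r_0$ and half-angle $\alpha_0$.*

*Fix $q\ge1$ and $\eta\in(0,1/2]$. Let $\mathcal P_{\mathcal X}$ consist of the laws in $\mathcal P_{\mathtt{NP}}(L,q)$ with support $\mathcal X$, with $\big||\mathcal X|f-1\big|\le\eta$ on $\mathcal X$, and with (2) holding on the convex hull of $\mathcal X$. For all sufficiently large $L$,*
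$$
\inf_{T_n\in\mathcal T}\sup_{P\in\mathcal P_{\mathcal X}}\mathcal R(T_n,P)\asymp\inf_{T_n\in\mathcal T^+}\sup_{P\in\mathcal P_{\mathcal X}}\mathcal R(T_n,P)\asymp\Big(\frac{\log n}n\Big)^{1/4}.
$$

The smaller bias for smooth boundaries in [3, Theorem 3] is derived by differentiating the density as well as the boundary. Theorem 4 shows that a smooth boundary alone does not give a faster minimax rate.

### 4.2 Treatment Effects

Let the score be supported on a square. Let the treatment region $\mathcal A_1$ be a compact subset of its interior satisfying the geometric conditions of Theorem 4, for example a disc. Write $\mu_t(x)=\mathbb E[Y_i(t)\mid X_i=x]$ for the potential outcome regressions and $\tau=\mu_1-\mu_0$. The signed distance $D_i(x)$ is $\|X_i-x\|$ for treated units and $-\|X_i-x\|$ for the others.

**Corollary 1 (Signed Distances).** *Fix $q\ge1$, $L\ge2$ and $\eta\in(0,1/2]$. Consider continuous score densities within a factor $1\pm\eta$ of uniform, and outcomes in $\{-1,1\}$ with $\mu_0=0$ and $\mu_1$ satisfying (2) and $|\mu_1|\le1/2$. Every estimator of $\tau(x)$ based on $x$ and $(Y_i,D_i(x))_{i\le n}$ has worst-case uniform risk $\gtrsim(\log n/n)^{1/4}$ along the boundary of $\mathcal A_1$.*

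## 5 Conclusion

We determined the asymptotic minimax risk of distance-based regression along a rectifiable boundary, including its constant. It is attained by a robust local constant estimator, and for $q>1$ it is already forced by two affine regression functions. The estimator uses the constants of the class, and the least favorable laws have binary outcomes. Adaptation to those constants, and the exact risk under Gaussian errors, are not addressed here.

## Appendix A: Preliminary Lemmas

The first lemma identifies the least favorable local design.

**Lemma 1 (Local Design).** *Let $P\in\mathcal P$, $x\in\mathcal B$ and $k=K(\|X-x\|/h)$. For large $n$, $\mathbb E[k]\ge mh^2/3$ and*
$$
\mathbb E\big[k-k^2/2\big]-\delta_n^{-1}\big|\mathbb E[k(\mu(X)-\mu(x))]\big|\ge(1-o(1))\,\frac{mh^2}{12}.
$$

For a measurable density $f$ and a measurable function $\mu$ with $|\mu|<\sigma$, let $\mathsf P(f,\mu)$ be the law under which $X\sim f$ and
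$$
\mathbb P[Y=y\mid X]=\tfrac12\big(1+y\mu(X)/\sigma^2\big),\qquad y\in\{-\sigma,\sigma\}.
$$
Because $Y$ is binary, the law of $(Y,\|X-x\|)$ is determined by the law of the distance and the conditional mean of $Y$ given the distance.

**Lemma 2 (Disjoint Local Perturbations).** *Let $P=\mathsf P(f,\mu)$ with $|\mu|\le\sigma/2$, and let $Q_j=\mathsf P(f,\mu+\varphi_j)$ for $1\le j\le M$. All of these may depend on $n$. Suppose that $M\to\infty$, the sets $\{\varphi_j\ne0\}$ are disjoint, $\max_j\|\varphi_j\|_\infty\to0$, and*
$$
\limsup_{n\to\infty}\max_j\frac n{2\log M}\,\mathbb E\Big[\frac{\varphi_j(X)^2}{\sigma^2-\mu(X)^2}\Big]<1.
\tag{3}
$$
*Then, uniformly over statistics $e_1,\dots,e_M$ of the sample with values in $[0,1]$,*
$$
\mathbb E_P\Big[\max_je_j\Big]\ge\frac1M\sum_{j=1}^M\mathbb E_{Q_j}[e_j]-o(1).
$$

The auxiliary laws $Q_j$ need not belong to the model. This is why the lower bounds do not deteriorate as $q$ grows.

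## Appendix B: Proofs

### B.1 Proof of Lemma 1

Put $u=\|X-x\|/h$, and take $n$ so large that $h\le1/L$. Let $V$ be continuously differentiable and nonincreasing on $[0,1]$, and zero on $[1,\infty)$. Assumption 2(ii) gives
$$
\mathbb E[V(u)]=\int_0^1(-V'(s))\,\mathbb P[u\le s]\,ds\ge2mh^2\int_0^1V(s)s\,ds.
\tag{4}
$$
Taking $V=K$ proves the first claim. For the second we use
$$
k-k^2/2-ku=k^2/2,\qquad 2mh^2\int_0^1\tfrac12(1-s)^2s\,ds=\frac{mh^2}{12}.
\tag{5}
$$
If $q=1$, then $|\mu(X)-\mu(x)|\le Ahu=\delta_nu$, and the claim follows from (4) and (5).

Let $q>1$. Let $\phi\in(-\pi,\pi]$ be the polar angle of $X-x$, measured from the direction of $\mathbb E[k(X-x)]$, or from any direction if this vector is zero. Taylor's theorem on the convex hull gives
$$
\delta_n^{-1}\big|\mathbb E[k(\mu(X)-\mu(x))]\big|\le\kappa^{-1}\mathbb E[ku\cos\phi]+O(h^{1+\min(q,2)}).
$$
The remainder is $o(h^2)$. It therefore suffices to prove $\mathbb E[W]\ge mh^2/12$, where
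$$
W=k-\frac{k^2}2-\frac{ku\cos\phi}{\kappa}=V(u)+\frac{ku}\kappa(\cos\alpha-\cos\phi).
\tag{6}
$$
Here $V(u)=\tfrac12(1-u)_+(1+\omega u)$ and $\omega=1-2\cos\alpha/\kappa$. Since $0<\cos\alpha\le\operatorname{sinc}\alpha$, we have $|\omega|\le1$. Hence $V'(u)=(\omega-1-2\omega u)/2\le0$ on $[0,1]$.

Compare the design with the measure of density $b\mathbf 1(|\phi|\le\alpha)$, which gives $B(x,r)$ mass exactly $mr^2$. By (4), the expectation of the first term on the right of (6) is at least its integral under this measure. The same holds for the second term, because $0\le f\le b$ and that term is nonpositive for $|\phi|\le\alpha$ and nonnegative elsewhere.

Under the comparison measure, $\cos\phi$ averages to $\kappa$ on every circle around $x$. By (5), the integral of $W$ is then $mh^2/12$. ∎

### B.2 Proof of Lemma 2

The likelihood ratio of one observation under $Q_j$ against $P$ is $1+\xi_j$, where
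$$
\xi_j=\frac{Y\varphi_j(X)}{\sigma^2+Y\mu(X)},\qquad\mathbb E_P[\xi_j\mid X]=0,\qquad\mathbb E_P[\xi_j^2\mid X]=\frac{\varphi_j(X)^2}{\sigma^2-\mu(X)^2}.
\tag{7}
$$
Let $Z_j$ be the likelihood ratio of the whole sample. Given $X_1,\dots,X_n$, the $Z_j$ depend on disjoint sets of outcomes. They are therefore conditionally independent with mean one.

By (3), there is $\vartheta\in(0,1)$ such that $n\mathbb E_P[\xi_j^2]\le2\vartheta\log M$ for large $n$. Choose $p\in(1,2]$ with $p\vartheta<1$. Since $\max_j\|\xi_j\|_\infty\to0$,
$$
\mathbb E_P[Z_j^p]=\Big(1+\tfrac{p(p-1)}2(1+o(1))\mathbb E_P[\xi_j^2]\Big)^n\le M^{p(p-1)\vartheta+o(1)}.
$$
The von Bahr–Esseen inequality [12] states that $\mathbb E|\sum_jV_j|^p\le2\sum_j\mathbb E|V_j|^p$ for independent centered $V_j$ and $1\le p\le2$. Apply it conditionally, and use $|Z_j-1|^p\le1+Z_j^p$. This gives
$$
\mathbb E_P\Big|\frac1M\sum_jZ_j-1\Big|^p\le4M^{(p-1)(p\vartheta-1)+o(1)}\to0.
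$$
So $M^{-1}\sum_jQ_j^{\otimes n}$ and $P^{\otimes n}$ are at total variation distance $o(1)$. Integrate $\max_ke_k$ against both measures and use $\max_ke_k\ge e_j$. ∎

### B.3 Proof of Proposition 1

Let $X$ be uniform on $([-1,0]\times[0,1])\cup([0,1]\times[0,n^{-2}])$, and let $Y\in\{-1,1\}$. Take the two regression functions $\pm c\chi(x_1)$, where $\chi$ is smooth, vanishes on $(-\infty,0]$, and has $\chi(1)=1$. For a small $c=c(q)>0$, both laws belong to $\mathcal P_{\mathtt{NP}}(L,q)$.

The two sample laws are at total variation distance at most $1/n$, while the targets at $(1,0)\in\mathcal B$ differ by $2c$. Hence one of the two risks is at least $c(1-1/n)$. ∎

### B.4 Proof of Theorem 2

The function $\psi$ is odd and nondecreasing, with $|\psi|\le\log2$. Its derivative is Lipschitz, takes values in $[0,1]$, and equals $1$ at zero. For all real $u$,
$$
e^{\psi(u)}\le1+u+u^2/2,\qquad|e^{\psi(u)}\psi'(u)-1|\le C|u|.
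\tag{8}
$$
The first inequality is an identity on $[-1,0]$ and is immediate for $|u|\ge1$. On $[0,1]$ it follows from $(1-u+u^2/2)(1+u+u^2/2)=1+u^4/4$. The second holds because $e^\psi\psi'$ is Lipschitz.

For $s\in[0,1]$, define
$$
k_i(s)=K(\|X_i-\gamma(s)\|/h),\qquad t(s)=\mu(\gamma(s))+(1+v)\delta_n,
$$
$$
\zeta_i(s)=\lambda k_i(s)(Y_i-t(s)),\qquad F(s)=\exp\Big(\sum_{i=1}^n\psi(\zeta_i(s))\Big).
$$
Since $\Psi_x$ is nonincreasing, $\widehat\mu(\gamma(s))>t(s)$ implies $F(s)\ge1$. The paths of $F$ are Lipschitz, so Markov's inequality gives
$$
\mathbb P\Big[\sup_{x\in\mathcal B}(\widehat\mu(x)-\mu(x))>(1+v)\delta_n\Big]\le\mathbb E[F(0)]+\int_0^1\mathbb E|F'(s)|\,ds.
\tag{9}
$$

**I. Exponential moment at one point.** Fix $s$, write $x=\gamma(s)$, and drop the index $i$. On $\{\|X-x\|\le h\}$, an event of probability $O(h^2)$, we have $|\mu(X)-t|\lesssim h$. Using $\lambda^2\sigma^2=\lambda\delta_n$ and Lemma 1,
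$$
\begin{aligned}
\mathbb E[\zeta+\zeta^2/2]
&\le\lambda\mathbb E[k(\mu(X)-\mu(x))]-\lambda\delta_n\mathbb E[(1+v)k-k^2/2]+O(h^6)\\
&\le-\lambda\delta_nmh^2\Big(\frac1{12}+\frac v3-o(1)\Big).
\end{aligned}
$$
By (1), $n\lambda\delta_nmh^2=3\log n$. Independence and (8) now give
$$
\mathbb E[F(s)]\le n^{-1/4-v+o(1)}.
\tag{10}
$$

**II. Variation along the boundary.** For almost every $s$, almost surely,
$$
\zeta'=\lambda\{k'(Y-t)-kt'\},\qquad|k'|\le\frac Lh\mathbf 1(\|X-x\|\le h),\qquad|t'|\le AL.
$$
Conditioning on $X$ and using $\lambda\asymp h$, we obtain
$$
|\mathbb E[\zeta']|\lesssim h^3,\qquad\mathbb E[(\zeta')^2]\lesssim h^2,\qquad\mathbb E[\zeta^2]\lesssim h^4.
$$
Let $\widetilde{\mathbb E}$ denote expectation under the law with density $F(s)/\mathbb E[F(s)]$. Under this law the observations remain i.i.d., each with density $e^{\psi(\zeta)}/\mathbb E[e^{\psi(\zeta)}]\le4$ relative to $P$. By (8) and Cauchy–Schwarz,
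$$
\big|\widetilde{\mathbb E}[\psi'(\zeta)\zeta']\big|\lesssim|\mathbb E[\zeta']|+\mathbb E|\zeta\zeta'|\lesssim h^3,
\qquad
\widetilde{\mathbb E}[(\psi'(\zeta)\zeta')^2]\lesssim h^2.
$$
Therefore
$$
\mathbb E|F'(s)|=\mathbb E[F(s)]\;\widetilde{\mathbb E}\Big|\sum_i\psi'(\zeta_i)\zeta_i'\Big|\lesssim\mathbb E[F(s)]\,(nh^3+\sqrt n\,h).
$$
The last factor is $n^{1/4+o(1)}$. By (10), the right side of (9) is at most $n^{-v+o(1)}$.

**III. Expected risk.** If $\widehat\mu(x)<\mu(x)-(1+v)\delta_n$, then the latter number lies in $(-L,L]$ and $\Psi_x$ is negative there. Since $\psi$ is odd, the preceding argument applied to $-Y_i$ bounds the probability that this happens for some $x\in\mathcal B$. This proves the first claim.

The error never exceeds $2L$. Applying the first claim with $v$ and with $1$ gives
$$
\mathcal R(\widehat\mu,P)\le(1+v)\delta_n+2\delta_nn^{-v+o(1)}+2Ln^{-1+o(1)}.
$$
Since $v>0$ is arbitrary, the second claim follows. ∎

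### B.5 Proof of Theorem 3

Fix $c\in(0,1)$. We construct two laws with maximal risk at least $(c-o(1))\delta_n$, with $L_0$ independent of $c$. Letting $c\uparrow1$ sufficiently slowly then proves the theorem.

Put $\bar\alpha=(\alpha+\pi/2)/2$. For $\eta\in(0,1)$, let $\beta=(1+2\eta)\alpha$. Let $\kappa_\beta=\operatorname{sinc}\beta$ if $q>1$, and $\kappa_\beta=1$ if $q=1$. Fix $\eta$ so small that
$$
\beta\le\bar\alpha,\qquad c^4(1+2\eta)(\kappa/\kappa_\beta)^2<1.
\tag{11}
$$
With $N=\log n$, define
$$
a=c\delta_n/A,\qquad D=Na,\qquad\ell=N^3a,\qquad w=N^{18}a,\qquad\epsilon=N^{-2}.
$$
Thus $na^4\asymp N$ and $w\to0$. Throughout, $n$ is sufficiently large.

**I. The support.** The support is a fixed convex set from which we remove small holes and thin rhombi.

*The outer set.* Let $H=\min\{\sigma/(5A),1/(4\sqrt b)\}$. Let $\mathcal O$ be the set of points within distance $H$ of $[-\rho+H,\rho-H]\times[-H,H]$, where $\rho$ is determined by
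$$
|\mathcal O|=8\rho H-(4-\pi)H^2=(1+\eta)/b.
$$
Then $\rho\ge2H$, and $\rho$ is bounded uniformly in $\eta$. Moreover,
$$
[-\rho,\rho]\times[-H,H]\subset\mathcal O\subset[-\rho,\rho]\times[-2H,2H].
$$
Put $s_0=H/\rho\le1/2$ and $M=\lfloor\rho/(2w)\rfloor$, so that $\log M=(1/4+o(1))\log n$. Let $z_j=(jw,0)$ for $1\le j\le M$, and let $z_0=(-\rho,0)$ and $z_{M+1}=(\rho,0)$. The index $j$ always ranges over $1,\dots,M$.

*The holes.* Use polar coordinates $x=r(\sin\phi,\cos\phi)$, with $\phi\in(-\pi,\pi]$. Let $\mathcal C$ be the closed convex cone $\{|\phi|\le\beta\}$, and let
$$
G=\{x:|x_1|<\pi a,\ x_2<x_1\cot(x_1/a)\},
$$
where $x_1\cot(x_1/a)$ equals $a$ at $x_1=0$. The set $G$ is open and convex, because $(t\cot t)''=2(t\cot t-1)/\sin^2t\le0$ on $(-\pi,\pi)$. It contains the origin. Its boundary consists of the points $(a\phi,a\phi\cot\phi)$, which have polar angle $\phi$ and radius $a/\operatorname{sinc}\phi$. Hence
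$$
G=\{r\operatorname{sinc}\phi<a\}.
\tag{12}
$$
The tangent lines at $(\pm\pi a/2,0)$ give
$$
G\subset\big\{x_2<-\tfrac\pi2(|x_1|-\pi a/2)\big\}.
\tag{13}
$$
The $j$th hole is the open set $z_j+\big((G\cap B(0,D))\setminus\mathcal C\big)$. Its boundary is a closed curve of length $O(D)$ passing through $z_j$ and $z_j\pm(\pi a/2,0)$.

*The rhombi.* Delete the intervals $[jw-\pi a/2,jw+\pi a/2]$ from $(-\rho,\rho)$. Over each of the $M+1$ remaining intervals $(p,p')$, place the open rhombus
$$
\{x:|x_2|<\epsilon\min(x_1-p,\,p'-x_1)\}.
\tag{14}
$$
For every $j$, all rhombi lie in the double wedge
$$
\{x:|x_2|<\epsilon|x_1-jw|\}.
\tag{15}
$$

Let $\mathcal X$ be $\mathcal O$ minus all holes and rhombi. By a *piece* we mean a hole, a rhombus, or the complement of $\mathcal O$.

Replace $\epsilon$ by $s_0$ in (14). The enlarged rhombus has half-height at most $H$, so it lies in $\mathcal O$. It misses the other rhombi, and by (13) it misses every hole. For $y$ in the original rhombus, put $t=\min(y_1-p,p'-y_1)$. Since $\epsilon<s_0/2$, the enlarged rhombus contains $B(y,s_0t/4)$. Therefore
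$$
|y_2|\le(4\epsilon/s_0)\operatorname{dist}(y,\text{all other pieces}).
\tag{16}
$$

The pieces are disjoint open sets, so $\mathcal B$ is the union of their boundaries. These are finitely many closed curves, joined into a connected set at the tips of the rhombi. Their total length is at most the perimeter of $\mathcal O$ plus $5\rho+O(MD)$, and $MD\to0$. Splicing the curves at their contact points gives a single closed path of that length. Thus Assumption 2(i) holds for large $L_0$.

Each $z_j$ belongs to $\mathcal B$. The removed area is $O(MD^2+\epsilon)$, so $|\mathcal X|\to(1+\eta)/b$.

**II. Local mass.** Take $L_0\ge1/(H\cos\bar\alpha)$. We claim that
$$
|\mathcal X\cap B(x,r)|\ge(\beta-o(1))r^2\qquad\text{for all }x\in\mathcal X,\ 0<r\le1/L.
\tag{17}
$$
First, each single piece misses some sector of $B(x,r)$ with vertex $x$ and half-angle $\beta$.

- For a rhombus, this follows from convexity.
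- For the $j$th hole, either $x$ lies outside the convex set $z_j+(G\cap B(0,D))$, and convexity applies again, or $x\in z_j+\mathcal C$. In the latter case $x+\mathcal C\subset z_j+\mathcal C$ misses the hole.
- For the complement of $\mathcal O$, note that $x$ lies in a closed disc of radius $H$ contained in $\mathcal O$. Point the sector at the center of this disc, which is at distance $t\le H$. The sector stays in the disc because $t^2+s^2-2ts\cos\bar\alpha\le H^2$ whenever $0\le s\le H\cos\bar\alpha$.

It remains to show that all pieces but one cover total area $o(r^2)$ in $B(x,r)$.

If the disc meets at least two pieces, then (16) gives $|y_2|\le8\epsilon r/s_0$ at every rhombus point $y$ in the disc. All rhombi together then cover area $O(\epsilon r^2)$.

If the disc meets at least two pieces that are not rhombi, then $r\ge w/4$. It then meets $O(r/w)$ holes, of total area $O(rD^2/w)=o(r^2)$, and only the complement of $\mathcal O$ remains. This proves (17).

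**III. The density and regression function.** Put $B_k=B(z_k,\ell)$ for $0\le k\le M+1$. These discs are disjoint. We define $f=(1+u)/|\mathcal X|$ on $\mathcal X$, with $u$ and $\mu$ as follows. Continuity of $f$ is restored in Step V.

*Case $q>1$.* Let $\mu(x)=A(x_2-a)$. For $D\le r<\ell$, let $v_j(r)$ be the arc-length average of $x_2^2$ over $\mathcal X\cap S(z_j,r)$. By (15), the rhombi remove length at most $4\epsilon r$ from this circle, so $v_j(r)\ge r^2/3$. Set
$$
u(x)=\begin{cases}
0,&x\in B_0\cup B_{M+1}\cup\bigcup_jB(z_j,D),\\
ax_2/v_j(\|x-z_j\|),&x\in B_j\setminus B(z_j,D),\\
a/x_2,&x\notin\bigcup_kB_k.
\end{cases}
$$
In the last region, $|x_2|\ge\epsilon\ell/4$. Otherwise $x_1$ would be at distance at least $\ell/2$ from the first coordinate of every $z_k$, and $x$ would lie in a rhombus. Hence $|u|\le4/N$ on $\mathcal X$.

The set $\mathcal X\setminus\bigcup_jB(z_j,D)$ is symmetric in $x_2$, and $u$ is odd in $x_2$ there. So $f$ integrates to one.

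*Case $q=1$.* Let $u=0$ and $\mu(x)=-Aa\sum_j\chi(\|x-z_j\|/a)$. Here $\chi:[0,\infty)\to[0,1]$ is smooth, equals $1$ near zero, vanishes beyond $1/\operatorname{sinc}\beta$, and satisfies
$$
|\chi'|\le1,\qquad\int_0^\infty\chi(s)^2s\,ds\le\frac{1+\eta}{12}.
$$
Such a function is obtained by mollifying $\min\{1,(1+\eta'-s)_+\}$ for a small $\eta'>0$.

In both cases $\mu(z_j)=-c\delta_n$, $|\mu|\le\sigma/2$ on $\mathcal O$, and $|\mu|\le2A\ell$ on each $B_k$. Also $\|\nabla\mu\|\le A$, and (2) holds on $\mathcal O$ once $L_0\ge\sigma+3A$.

**IV. The induced regression functions.** Let $R_j=\|X-z_j\|$. Define the arc-length integrals
$$
\Lambda_j(r)=\int_{\mathcal X\cap S(z_j,r)}\mu(1+u),\qquad g_j(r)=\int_{\mathcal X\cap S(z_j,r)}(1+u).
$$
Then $R_j$ has density $g_j/|\mathcal X|$, and $\theta_j(r):=\mathbb E[\mu(X)\mid R_j=r]=\Lambda_j(r)/g_j(r)$. We show that, uniformly in $j$,
$$
\mathbb E[\theta_j(R_j)^2\mathbf 1(R_j<\ell)]\le(1+o(1))\frac{b\beta A^2a^4}{6\kappa_\beta^2},
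\tag{18}
$$
$$
\mathbb E[\theta_j(R_j)^2\mathbf 1(R_j\ge\ell)]=o(1/n).
\tag{19}
$$

*Proof of (18).* Center the polar coordinates at $z_j$, and put $r_*=a/\operatorname{sinc}\beta<\pi a/2$. For $r<r_*$, the circle $S(z_j,r)$ meets no rhombus. By (12), it meets $\mathcal X$ exactly in the arc $|\phi|\le\beta$, so $g_j(r)=2\beta r$.

If $q=1$, the left side of (18) is therefore $2\beta A^2a^4|\mathcal X|^{-1}\int\chi(s)^2s\,ds$, which gives the bound.

If $q>1$, consider three ranges of radii.

- For $r<r_*$, we have $\theta_j(r)=-A(a-r\operatorname{sinc}\beta)$. This range contributes
$$
\frac{2\beta A^2}{|\mathcal X|}\int_0^{r_*}(a-r\operatorname{sinc}\beta)^2r\,dr=\frac{\beta A^2a^4}{6|\mathcal X|\kappa_\beta^2}.
$$
- For $r_*\le r<D$, the circle minus the hole is the arc $|\phi|\le\Theta$, where $\operatorname{sinc}\Theta=a/r$. The integral of $x_2-a$ over this arc is $2r\Theta(r\operatorname{sinc}\Theta-a)=0$. The rhombi remove a further set that is symmetric in $x_2$ and has length at most $4\epsilon r$. Hence $|\Lambda_j(r)|\le4Aa\epsilon r$, while $g_j(r)\ge\beta r$. This range contributes $O(a^2\epsilon^2D^2)=o(a^4)$.
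- For $D\le r<\ell$, symmetry and the definition of $v_j$ give $\Lambda_j(r)=0$.

Since $1/|\mathcal X|\le b$, this proves (18).

*Proof of (19).* Outside $\bigcup_kB_k$, the integrand $\mu(1+u)$ is zero if $q=1$, and equals $A(x_2-a^2/x_2)$ if $q>1$. In either case it is odd in $x_2$. This region therefore contributes nothing to $\Lambda_j(r)$, for all $j$ and $r$ simultaneously.

It follows that, for $r\ge\ell$, $\Lambda_j(r)$ vanishes unless
$$
\big|r-\|z_k-z_j\|\big|<\ell\quad\text{for some }k\ne j.
\tag{20}
$$
At most two indices $k$ satisfy (20) for a given $r$. Each $B_k$ cuts an arc of length at most $2\pi\ell$ from the circle, and the integrand is $O(\ell)$ there. Thus $|\Lambda_j(r)|\lesssim\ell^2$.

A radius satisfying (20) has $w/2\le r\le\rho+jw+\ell\le2\rho$. Consider the arc
$$
\{z_j+r(-\cos t,\sin t):s_0/4\le t\le s_0/2\}.
$$
It lies in $[-\rho,\rho]\times[0,H]$ for large $n$. It misses the holes because its height is $\gtrsim w$, and it misses the rhombi by (15). So it lies in $\mathcal X$, and $g_j(r)\gtrsim r$. Consequently,
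$$
n\,\mathbb E[\theta_j(R_j)^2\mathbf 1(R_j\ge\ell)]\lesssim n\ell^5\sum_{k\ne j}\frac1{\|z_k-z_j\|}\lesssim\frac{n\ell^5N}w\asymp\frac1N.
$$
This proves (19).

**V. Minimax lower bound.** Define
$$
P^\pm=\mathsf P(f,\pm\mu),\qquad\varphi_j(x)=-\theta_j(\|x-z_j\|)\mathbf 1(x\in B_j),\qquad Q_j^\pm=\mathsf P(f,\pm(\mu+\varphi_j)).
$$
The functions $\varphi_j$ vanish outside disjoint discs. On these discs $|\varphi_j|$ and $|\mu|$ are at most $2A\ell\to0$. By (18), (1), and $b\beta=(1+2\eta)m$,
$$
\frac n{2\log M}\,\mathbb E\Big[\frac{\varphi_j^2}{\sigma^2-\mu^2}\Big]\le(1+o(1))\,c^4(1+2\eta)(\kappa/\kappa_\beta)^2.
$$
By (11), Lemma 2 applies both to $P^+,(Q_j^+)$ and to $P^-,(Q_j^-)$.

Under $Q_j^+$ and $Q_j^-$, the distance $R_j$ has the same law, and
$$
\mathbb E_{Q_j^\pm}[Y\mid R_j]=\pm\theta_j(R_j)\mathbf 1(R_j\ge\ell).
$$
By the calculation in (7), the chi-squared divergence between the two laws of $(Y,R_j)$ is at most $16/(3\sigma^2)$ times the left side of (19). The two laws of $U_n(z_j)$ thus have Kullback–Leibler divergence $o(1)$. By Pinsker's inequality their total variation distance is $o(1)$, uniformly in $j$.

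Given $T_n\in\mathcal T^+$, put
$$
e_j^\pm=\min\Big\{\frac{|T_n(z_j,U_n(z_j))\pm c\delta_n|}{2c\delta_n},\,1\Big\}.
$$
These are functions of $U_n(z_j)$, and $e_j^++e_j^-\ge1$. Hence $\mathbb E_{Q_j^+}[e_j^+]+\mathbb E_{Q_j^-}[e_j^-]\ge1-o(1)$. Averaging over $j$ and applying Lemma 2 twice gives
$$
\mathbb E_{P^+}\Big[\max_je_j^+\Big]+\mathbb E_{P^-}\Big[\max_je_j^-\Big]\ge1-o(1).
\tag{21}
$$

Finally, choose a continuous $\tilde u$ with $|\tilde u|\le4/N$ and $\int_{\mathcal X}|\tilde u-u|\le n^{-2}$. Let $f_n$ be the density on $\mathcal X$ proportional to $1+\tilde u$, and let $P_n^\pm=\mathsf P(f_n,\pm\mu)$. The sample laws change by $O(1/n)$ in total variation, so (21) also holds for $P_n^\pm$.

Uniformly on $\mathcal X$, $f_n=(1+o(1))b/(1+\eta)\in[b/3,b]$. By (17), the support of $f_n$ is $\mathcal X$, and for $x\in\mathcal B$ and $r\le1/L$,
$$
\mathbb P[\|X-x\|\le r]\ge(1-o(1))\frac{1+2\eta}{1+\eta}\,mr^2\ge mr^2.
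$$
The conditional variance $\sigma^2-\mu^2$ is continuous and lies in $[3\sigma^2/4,\sigma^2]$. Therefore $P_n^\pm\in\mathcal P$ for an $L_0$ depending only on $A,\sigma,b,m$.

Under $P_n^\pm$ the target at each $z_j$ is $\mp c\delta_n$, so the uniform loss is at least $2c\delta_n\max_je_j^\pm$. By (21), one of the two risks is at least $(c-o(1))\delta_n$. ∎

### B.6 Proof of Theorem 4

**Upper bound.** For large $L$, the class $\mathcal P_{\mathcal X}$ satisfies Assumption 2 with $b=2/|\mathcal X|$, $m=\alpha_0/(2|\mathcal X|)$, $A=\sqrt2L$ and $\sigma^2=L$. Theorem 2 applies.

**Lower bound.** Use the laws $\mathsf P(\cdot,\cdot)$ with $\sigma=1$. Let $f_0=1/|\mathcal X|$ and $g(x)=c_1x_1$, where $c_1\in(0,1]$ is chosen so that $|g|\le1/4$ on $\mathcal X$. Put $P_0=\mathsf P(f_0,g)$ and $\Delta=c(\log n/n)^{1/4}$. We will choose a large constant $J$ and then a small constant $c$.

The boundary is connected and has positive diameter. It therefore contains $M\gtrsim1/\Delta$ points $z_j$ at mutual distances at least $2J\Delta$. Write $R_j=\|X-z_j\|$. Let $\bar g_j(r)$ and $v_j(r)$ be the mean and variance of $g(X)$ given $R_j=r$ under $P_0$.

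For $r\le r_0$, this conditional law is a mixture that gives weight at least $\alpha_0/\pi$ to the uniform law on an arc of angle $2\alpha_0$. The variance of $x_1$ on such an arc is $r^2$ times a positive continuous function of its orientation. Hence $v_j(r)\gtrsim r^2$.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,r_0/2]$ and to $0$ beyond $r_0$. With $r=\|x-z_j\|$, define
$$
u_j(x)=-\Delta\chi(r)\,\frac{g(x)-\bar g_j(r)}{v_j(r)}\,\mathbf 1(J\Delta\le r\le r_0).
$$
Since $|g(x)-\bar g_j(r)|\le2r$, we have $|u_j|\le C/J$ with $C$ depending only on $\mathcal X$. Choose $J$ so that $|u_j|\le\eta/3$. By construction,
$$
\mathbb E_{P_0}[u_j\mid R_j]=0,\qquad\mathbb E_{P_0}[u_jg\mid R_j]=-\Delta\chi(R_j)\mathbf 1(R_j\ge J\Delta).
$$
Now let
$$
P_j=\mathsf P\big(f_0(1+u_j),\ g+\Delta\chi(\|\cdot-z_j\|)\big),\qquad Q_j=\mathsf P\big(f_0,\ g+\Delta\mathbf 1_{B(z_j,J\Delta)}\big).
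$$
Under these two laws $R_j$ has the same distribution, and $\mathbb E[Y\mid R_j]=\bar g_j(R_j)+\Delta\mathbf 1(R_j<J\Delta)$. So $U_n(z_j)$ has exactly the same law under $P_j$ and $Q_j$.

For $P_0$ and $(Q_j)$, the left side of (3) is at most $CJ^2c^4$. Choose $c$ so small that Lemma 2 applies. Write $T_j=T_n(z_j,U_n(z_j))$ and set
$$
e_j=\min\{|T_j-g(z_j)|/\Delta,\,1\},\qquad e_j'=\min\{|T_j-g(z_j)-\Delta|/\Delta,\,1\}.
$$
Since $e_j+e_j'\ge1$, Lemma 2 gives
$$
\mathbb E_{P_0}\Big[\max_je_j\Big]+\frac1M\sum_j\mathbb E_{P_j}[e_j']\ge1-o(1).
$$
As at the end of Section B.5, replace each $u_j$ by a continuous function bounded by $\eta/3$ and within $n^{-2}$ of it in $L^1$, and renormalize. The last display remains valid. For large $n$, the laws $P_0,\dots,P_M$ then belong to $\mathcal P_{\mathcal X}$, because the perturbation of $g$ has Hölder norm $O(\Delta)$. One of them has risk at least $(1/2-o(1))\Delta$. ∎

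### B.7 Proof of Corollary 1

Repeat the lower bound of Section B.6 with $f_0$ uniform on the square, $|g|\le1/4$ on the square, and the points $z_j$ on the boundary of $\mathcal A_1$. Compute $\bar g_j$ and $v_j$ conditionally on $X\in\mathcal A_1$. Multiply the functions $u_j$ and all observed regression functions by $\mathbf 1_{\mathcal A_1}$.

Then $P_0$ and $P_j$ correspond to $\mu_0=0$, with $\mu_1=g$ and $\mu_1=g+\Delta\chi(\|\cdot-z_j\|)$ respectively. All the laws agree on the control region. Hence $(Y,D(z_j))$ has the same law under $P_j$ and $Q_j$. Lemma 2 does not require continuity of the regression function, so the rest of the proof applies unchanged. ∎

## References

[1] Bertin, K. (2004). Minimax exact constant in sup-norm for nonparametric regression with random design. *Journal of Statistical Planning and Inference* 123, 225–242.

[2] Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 48, 1148–1185.

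[3] Cattaneo, M. D., Titiunik, R. and Yu, R. (2025). Estimation and inference in boundary discontinuity designs: distance-based methods. arXiv:2510.26051, version of May 2026.

[4] Davies, R. B. (1977). Hypothesis testing when a nuisance parameter is present only under the alternative. *Biometrika* 64, 247–254.

[5] Donoho, D. L. (1994). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probability Theory and Related Fields* 99, 145–170.

[6] Dümbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. *Annals of Statistics* 29, 124–152.

[7] Fan, J. (1992). Design-adaptive nonparametric regression. *Journal of the American Statistical Association* 87, 998–1004.

[8] Gaïffas, S. (2005). Sharp estimation in sup norm with random design. arXiv:math/0509634.

[9] Korostelev, A. P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory of Probability and Its Applications* 38, 737–743.

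[10] Lepski, O. V. and Tsybakov, A. B. (2000). Asymptotically exact nonparametric hypothesis testing in sup-norm and at a fixed point. *Probability Theory and Related Fields* 117, 17–48.

[11] Tan, J. and Syrgkanis, V. (2026). CausalSmith: a formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511.

[12] von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics* 36, 299–303.
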